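# Complete expected improvement tracks the optimal budget allocation with bounded error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Ryzhov proved that the sampling proportions of a modified complete expected improvement (mCEI) algorithm converge to the rate-optimal static allocation for ranking and selection. Their theorem assumes independent beliefs and gives no rate. We prove that the sample counts of mCEI differ from the exact solution of the estimated optimality conditions by an error whose tails are exponential, uniformly in the budget. Consequently, the expected counts stay within a constant of the true optimal counts, and the proportions obey a central limit theorem. These results hold for every nonsingular Gaussian prior, which answers their question about Gaussian Markov random fields. For singular priors, we give a tuning-free extension of mCEI that approaches the set of optimal allocations, and that has the same bounded error under a nondegeneracy condition.

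*Keywords:* Ranking and selection; expected improvement; correlated beliefs; optimal allocation; central limit theorem

2020 Mathematics Subject Classification: Primary 93E35; Secondary 62L05, 62F07

## 1. Introduction

A ranking and selection (R&S) problem consists of $M\ge2$ alternatives with unknown, pairwise distinct values $\mu_1,\dots,\mu_M$. Sampling alternative $j$ returns an independent $\mathcal N(\mu_j,\lambda_j^2)$ observation, where $\lambda_j>0$ is known. The aim is to divide a budget of $n$ samples so as to identify the alternative with the largest value. For the analysis, we give that alternative the label 1.

Glynn and Juneja [5] studied rules that give a fixed proportion of the budget to each alternative. The error probability then decays exponentially, and the proportions $\alpha^*$ with the best exponent are determined by two conditions.

- Balance between the best alternative and the others:
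$$\Big(\frac{\alpha^*_1}{\lambda_1}\Big)^2=\sum_{j>1}\Big(\frac{\alpha^*_j}{\lambda_j}\Big)^2.\tag{1.1}$$
- Equal difficulty of the comparisons:
$$\frac{(\mu_1-\mu_j)^2}{\lambda_1^2/\alpha_1^*+\lambda_j^2/\alpha_j^*}\quad\text{is the same for all }j>1.\tag{1.2}$$

Since $\alpha^*$ depends on $\mu$, it has to be learned. Expected improvement [12] does not learn it, and the top-two methods of [16] do so only after tuning. Chen and Ryzhov [2] combined the *complete expected improvement* (CEI) criterion of Salemi *et al.* [17] with a test modeled on (1.1). They proved that the resulting mCEI algorithm satisfies (1.1) and (1.2) in the limit. In terms of the vector $N(n)$ of sample counts, their theorem states that $N(n)=n\alpha^*+o(n)$ almost surely. They assumed independent beliefs, and asked whether CEI remains optimal for the Gaussian Markov random fields for which it was designed.

Tuning-free convergence has since been obtained for other sampling distributions [3] and for a variant of Thompson sampling [15]. Wang and Zhou [21] analyzed related procedures with streaming input data. Bandyopadhyay *et al.* [1] proved a rate for a rule similar to mCEI in exponential families. With $n^a$ forced samples per alternative, $0<a<1$, their bound is $N(n)=n\alpha^*+O(n^{1-3a/8})$ after an integrable random time.

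Our main contribution is to determine $N(n)$ up to an error of order one. Let $\alpha^*(\theta(n))$ solve the optimality conditions with $\mu$ replaced by its current estimate $\theta(n)$. The mCEI algorithm never computes this vector. Nevertheless, for every nonsingular Gaussian prior, we prove that
$$\mathbb P\big(\|N(n)-n\alpha^*(\theta(n))\|>x\big)\le Ce^{-cx}\quad\text{for all }n\text{ and }x.$$
It follows that $N(n)-n\alpha^*$ is an explicit martingale plus a remainder with the same tails. In particular,
$$\mathbb E\,N(n)=n\alpha^*+O(1),$$
and the proportions are asymptotically normal, with a covariance that does not depend on the prior. The idea of comparing counts with an estimated target comes from adaptive clinical trials [9], [10], where the designs evaluate the target at every step.

We also treat singular priors, which express linear structure among the values. Here the optimal allocation is the one from linear bandits [18]. It can be learned by solving the design problem [11] or by online learning [4]. Liu *et al.* [14] proved convergence of the objective value for a tuning-free Frank–Wolfe iteration, which is the closest precursor of our extension of mCEI. The use of dual variables to generalize top-two rules is due to Qin and You [15].

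Our proofs follow a duality gap along the run of the algorithm. This device is familiar from fictitious play and Frank–Wolfe dynamics [6], [7], [8], [14]. What gives the bounded error is that the gap, measured at the final estimate, decreases linearly whenever it is large compared with the recent noise.

## 2. Preliminaries

As in [2], the algorithm is derived from a Bayesian model and analyzed with $\mu$ fixed. We write $\|\cdot\|$ for the Euclidean norm and $\|y\|_B^2=y^\top By$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend on $\mu$, $\lambda$, and the prior, but never on time or on the observations.

Any Gaussian prior, proper or not, can be written as
$$\mu=\theta^0+X\beta,\qquad \beta\text{ has density proportional to }e^{-\beta^\top P\beta/2},\tag{2.1}$$
where $P\succeq0$ and $X$ is an $M\times d$ matrix of rank $d$ with rows $x_i^\top$. We call the prior *nonsingular* if $d=M$, and then take $X$ to be the identity. In that case, $P=0$ gives the model of [2], and a sparse positive definite $P$ gives a Gaussian Markov random field with fixed hyperparameters.

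If $d<M$, we assume that the true $\mu$ has the form (2.1). We also assume that the rows of $X$ are not all equal, since otherwise the ranking is known in advance. From now on, $\beta$ denotes the true coefficient vector.

Put $a_i=x_i/\lambda_i$ and $A(\nu)=\sum_i\nu_ia_ia_i^\top$ for $\nu\in\mathbb R^M$. The $k$th sample of alternative $i$ is $\mu_i+\lambda_i\zeta_{i,k}$. In probabilistic statements, the $\zeta_{i,k}$ are independent standard normal variables. Define
$$Z_i(n)=\sum_{k\le N_i(n)}\zeta_{i,k},\qquad Y(n)=\sum_ia_iZ_i(n),\qquad \rho_n=1+\max_i\max_{k\le n}\frac{|\zeta_{i,1}+\dots+\zeta_{i,k}|}{\sqrt k}.$$
Once every alternative has been sampled, the posterior covariance $\Sigma(n)$ of the coefficients and the posterior mean $\theta(n)$ of the values satisfy
$$\Sigma(n)=(P+A(N(n)))^{-1},\qquad \theta(n)-\mu=X\Sigma(n)(Y(n)-P\beta).\tag{2.2}$$

The *leader* is $b=\arg\max_i\theta_i(n)$. For $j\ne b$, the CEI is the posterior expectation of $(\mu_j-\mu_b)^+$, namely
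$$v_j=\sigma_jf(-z_j),\qquad \sigma_j=\|x_b-x_j\|_{\Sigma(n)},\qquad z_j=\frac{\theta_b(n)-\theta_j(n)}{\sigma_j},\tag{2.3}$$
with $v_j=0$ if $x_j=x_b$. Here $f(z)=z\Phi(z)+\phi(z)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. The *challenger* is $j'=\arg\max_{j\ne b}v_j$. Ties are broken by index. The Mills ratio expansion gives
$$f(-z)\asymp\phi(z)/(1+z^2),\qquad z\ge0,\tag{2.4}$$
where $\asymp$ means that the ratio lies between two positive constants.

We now describe the optimal allocation. Let $\vartheta\in\mathbb R^M$ have its unique maximum in coordinate 1, and let $\mathcal J=\{j:x_j\ne x_1\}$. For $j\in\mathcal J$, define
$$\Delta_j=\vartheta_1-\vartheta_j,\qquad y_j=\frac{x_1-x_j}{\Delta_j},\qquad V_j(\nu)=y_j^\top A(\nu)^{-1}y_j,\qquad V(\nu)=\max_{j\in\mathcal J}V_j(\nu).$$
Take $\vartheta=\mu$ and fixed positive proportions $\alpha$. By (2.2), $\theta_1(n)-\theta_j(n)$ is normal with mean $\Delta_j+O(1/n)$ and variance $(1+o(1))\Delta_j^2V_j(\alpha)/n$. Hence the error probability has exponent
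$$\Gamma(\alpha)=\frac1{2V(\alpha)}.$$

If $\alpha_i\ge1/M$, then $\|x_i\|^2_{A(\alpha)^{-1}}\le M\lambda_i^2$. The triangle inequality therefore gives $\|A(\alpha)^{-1}\|\le C(1+V(\alpha))$. Thus $\Gamma$ extends continuously to the simplex, with value 0 where $A(\alpha)$ is singular. Let $\Gamma^*$ be its maximum. We write $\alpha^*(\vartheta)$ for a measurably chosen maximizer when the values are $\vartheta$, and $\alpha^*=\alpha^*(\mu)$. If another coordinate of $\vartheta$ is largest we relabel, and in case of a tie the choice is arbitrary.

For $s\in\mathbb R^{\mathcal J}$, put $g_i(\nu,s)=\sum_js_j(a_i^\top A(\nu)^{-1}y_j)^2$. Consider the following system for $\alpha$ in the simplex, with $A(\alpha)$ invertible, and $s\ge0$:
$$g_i(\alpha,s)\le1\ \text{ with equality if }\alpha_i>0;\qquad V_j(\alpha)=V(\alpha)\ \text{ if }s_j>0.\tag{2.5}$$
These relations are invariant under $(\alpha,s)\mapsto(\kappa\alpha,\kappa^2s)$. After rescaling to $V=1$, they are the Karush–Kuhn–Tucker conditions of the strictly feasible convex program
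$$\min\Big\{\sum_i\nu_i:\ \nu\ge0,\ V_j(\nu)\le1\text{ for }j\in\mathcal J\Big\}.$$
So $\alpha$ is optimal exactly when (2.5) holds for some $s$, and the rescaled solutions form a convex set.

We call the instance *regular* if, for $\vartheta=\mu$, system (2.5) has exactly one solution $\omega^*=(\alpha^*,s^*)$, and this solution is strictly complementary. The latter means that $g_i<1$ whenever $\alpha_i^*=0$, and $V_j<V$ whenever $s_j^*=0$.

**Proposition 2.1.** *If the prior is nonsingular, then every instance is regular, and (2.5) reduces to (1.1) and (1.2). For any fixed $X$, regularity holds for almost every $(\mu,\lambda)\in\mathbb R^M\times(0,\infty)^M$.*

In the second statement, the prior mean $\theta^0$ is allowed to vary along with $\mu$. The proof is in Appendix A.

## 3. Algorithm and main results

The mCEI algorithm of [2] samples the leader if
$$(N_b/\lambda_b)^2<\sum_{j\ne b}(N_j/\lambda_j)^2,\tag{3.1}$$
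and samples the challenger otherwise. For nonsingular priors we keep this rule, with CEI computed from the correlated posterior.

For singular priors, (1.1) is the wrong target. If $d=1$, for example, it is optimal to spend the whole budget on an alternative with the largest $|a_i|$. To cover all priors at once, we introduce integer *counters* $K_j$ and the *scores*
$$g_i=\sum_{j\ne b}\Big(\frac{K_j}{\lambda_j}\,a_i^\top A(N)^{-1}(x_b-x_j)\Big)^2.\tag{3.2}$$

**Algorithm 3.1.** (*mCEI for a general Gaussian prior.*) Sample each alternative once, set every $K_j=1$, and repeat the following round.

- Find the leader $b$ and the challenger $j'$.
- While all scores are at most 1, increase $K_{j'}$ by 1. Each such increase is called a *nomination* of $j'$.
- Sample an alternative whose score exceeds 1, choosing the leader only if no other qualifies. If the leader is sampled, increase $K_b$ by 1. Update the posterior.

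The inner loop terminates because $x_{j'}\ne x_b$ and the $a_i$ span $\mathbb R^d$.

**Proposition 3.1.** *For a nonsingular prior, Algorithm 3.1 makes exactly the decisions of mCEI.*

*Proof.* Suppose that $K=N$ at the start of a round, as is true initially. Then $g_j=(K_j/N_j)^2=1$ for $j\ne b$, and $g_b>1$ is equivalent to (3.1). If (3.1) holds, the leader is sampled. If not, one nomination makes $j'$ the only nonleader with a score above 1, and $j'$ is sampled. In both cases $K=N$ afterwards. □

Our first result is deterministic and needs no regularity. It also supplies the starting point for the second, which is the main theorem. Let $\alpha(n)=N(n)/n$.

**Theorem 3.1.** (Convergence.) *Under Algorithm 3.1, for every sequence of observations and every $n\ge M$,*
$$\Gamma^*-\Gamma(\alpha(n))\le C(\rho_n^2/n)^{1/(4M)},$$
*and the leader is alternative 1 whenever $n\ge C\rho_n^2$.*

If the running average of each alternative's observations converges to its value, then $\rho_n^2/n\to0$. In that case every limit point of $\alpha(n)$ is optimal, even for dependent or heavy-tailed observations.

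**Theorem 3.2.** (Bounded error.) *Suppose that the prior is nonsingular or, more generally, that the instance is regular. Then $\alpha^*(\cdot)$ is smooth near $\mu$. Let $\nabla\alpha^*$ be its Jacobian at $\mu$, put $G=\nabla\alpha^*XA(\alpha^*)^{-1}$, and define $R(n)$ by*
$$N(n)=n\alpha^*+GY(n)+R(n).\tag{3.3}$$
*Under Algorithm 3.1, for all $n\ge M$ and $x\ge0$,*
$$\mathbb P\big(\|N(n)-n\alpha^*(\theta(n))\|>x\big)\le Ce^{-cx},\qquad \mathbb P(\|R(n)\|>x)\le Ce^{-cx}.\tag{3.4}$$

No algorithm can make these errors tend to zero in general, because counts are integers. For example, when $M=d=2$ and $\lambda_1=\lambda_2$, both errors are at least $1/2$ for odd $n$.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.2, the following statements hold.*

(a) *Both errors in (3.4) are $O(\log n)$ almost surely.*

(b) $\sup_n\|\mathbb EN(n)-n\alpha^*\|<\infty$.

(c) $\sqrt n(\alpha(n)-\alpha^*)$ *converges in distribution to* $\mathcal N(0,GA(\alpha^*)G^\top)$.

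(d) $\mathbb P(\|\alpha(n)-\alpha^*\|>x)\le Ce^{-cnx^2}$ *for all $x\ge0$, and the leader at time $n$ is wrong with probability at most $Ce^{-cn}$.*

For a nonsingular prior, the covariance in (c) is $\nabla\alpha^*\operatorname{diag}(\lambda_i^2/\alpha_i^*)(\nabla\alpha^*)^\top$. This is the expression in the variance lower bound of [9] for response-adaptive designs. Li and Wan [13] showed that, for known variances and distinct means, *some* procedure that learns $\alpha^*$ has an exponentially small error probability. Part (d) shows that mCEI itself does.

## 4. Proofs of the main results

An *operation* is a sample or a nomination, including the $M$ initial samples. *State $t$* is the state after $t\ge M$ operations. Square brackets indicate the state, as in $N[t]$, and are omitted when it is clear. We write $|N|=\sum_iN_i$ and $\rho[t]=\rho_{|N[t]|}$.

Let $\Delta_{\min}=\min_{i\ne j}|\mu_i-\mu_j|$. We define $\Delta_j$, $y_j$, and $V_j$ from a *reference vector* $\vartheta$ with $\|\vartheta-\mu\|\le\Delta_{\min}/4$. All constants are uniform in $\vartheta$. We will take $\vartheta=\mu$ for Theorem 3.1 and $\vartheta=\theta(n)$ for Theorem 3.2.

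Set $s_j=(K_j\Delta_j/\lambda_j)^2$ for $j\in\mathcal J$. When the leader is 1, the score (3.2) equals $g_i(N,s)$, whatever $\vartheta$ is. Define
$$F(\nu,s)=\sum_js_jV_j(\nu)=\sum_i\nu_ig_i(\nu,s).$$
Since $V_j(\nu)\le\|y_j\|_{A(\nu')^{-1}}\|A(\nu)^{-1}y_j\|_{A(\nu')}$, the Cauchy–Schwarz inequality gives
$$F(\nu,s)^2\le F(\nu',s)\sum_i\nu_i'g_i(\nu,s)\tag{4.1}$$
whenever both matrices are positive definite.

Below, $A$, $V_j$, $V$, $F$, and $g_i$ without arguments are evaluated at the current $(N,s)$. Put $S=\sum_js_j$ and $U=SV$. The *slacks* are $u_i=1-g_i$ and $w_j=1-V_j/V$. A sample of $i$ *uses* $u_i$, and a nomination of $j$ *uses* $w_j$. We measure the violation of (2.5) by the gap
$$E=\sum_iN_iu_i+2V\sum_js_jw_j=(|N|-F)+2(U-F).\tag{4.2}$$

### 4.1. Proof of Theorem 3.1

We first state four lemmas, whose proofs are in Appendix A. The first two show that the algorithm explores enough without being forced to.

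**Lemma 4.1.** (a) *Just before a noninitial sample of $i$, we have $N_i+1\le C\max_{j\ne b}K_j$.*

(b) *Just before a nomination of $j$, we have $\|x_b-x_j\|_{A^{-1}}^2\le C/K_j$.*

(c) *In state $t$, we have $ct\le|N|\le t$ and $K_j\le t$.*

**Lemma 4.2.** *There is a constant $C_1$ such that the following hold in every state $t\ge C_1\rho[t]^2$.*

(a) *The eigenvalues of $A$ are at least $ct$, $\|\theta-\mu\|\le C\rho[t]/\sqrt t$, and the leader is 1.*

(b) *Every score is at most $1+C/t$.*

(c) *If the next operation nominates $j$, then $w_j\le C(\|\theta-\vartheta\|+1/t)$.*

Whenever (a) holds, we have $V_j\asymp1/t$ and $s_j\le Ct^2$. One operation then changes $A^{-1}$ by $O(t^{-2})$ and $s$ by $O(t)$. Consequently,
$$F,\ U,\ |E|\le Ct,\quad\text{and one operation changes each slack by }O(1/t).\tag{4.3}$$

The gap need not decrease in a single operation, so we study it over suitable intervals. Let $0<\varepsilon\le1/2$. An interval $[t-\ell,t]$ is an *$\varepsilon$-window* if

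- $t\ge2C_1\rho[t]^2$ and $1/\varepsilon\le\ell\le\varepsilon t$; and
- every slack used by operations $t-\ell+1,\dots,t$ is at most $\varepsilon\ell/t$ in state $t$.

Since $\rho[\cdot]$ is nondecreasing, Lemma 4.2 applies throughout a window.

**Lemma 4.3.** *There is a constant $B\ge1$ with the following property. Let $t\ge2C_1\rho[t]^2$, let $\ell_0\ge1/\varepsilon$ be an integer, and put $L=\lceil B/\varepsilon\rceil^{2M-2}\ell_0$. Suppose that $L\le\varepsilon t$ and that $\|\theta[t']-\vartheta\|\le\ell_0/t$ for $t-L\le t'\le t$. Then some $\varepsilon$-window of length at most $L$ ends at $t$.*

**Lemma 4.4.** *Every $\varepsilon$-window satisfies $E[t]-E[t-\ell]\le C\varepsilon\ell$, where $C$ does not depend on $\varepsilon$.*

Take $\vartheta=\mu$ and fix a state $T$. Put $\rho=\rho[T]$ and $\varepsilon=(\rho^2/T)^{1/(4M)}$. We may assume that $\varepsilon$ is below a small constant, since otherwise the bound in the theorem is trivial.

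For $\varepsilon T\le t\le T$, we have $t\ge\varepsilon^{1-4M}\rho^2\ge2C_1\rho^2$. Choose $\ell_0=\lceil C\rho\sqrt t\rceil$, with $C\geq1$ so large that Lemma 4.2(a) gives $\|\theta[t']-\mu\|\le\ell_0/t$ on $[t/2,t]$. Then $\ell_0\ge1/\varepsilon$, and
$$\frac Lt\le C\varepsilon^{-(2M-2)}\frac{\rho}{\sqrt{\varepsilon T}}=C\varepsilon^{3/2}\le\varepsilon.$$
By Lemma 4.3, an $\varepsilon$-window ends at every such $t$.

Starting from $T$, move backwards through adjacent windows until reaching a state in $[\varepsilon T/2,\varepsilon T)$. There $E\le C\varepsilon T$ by (4.3). Summing Lemma 4.4 over the windows gives
$$E[T]\le C\varepsilon T=CT(\rho[T]^2/T)^{1/(4M)}.\tag{4.4}$$

Now let operation $T$ be the $n$th sample. Lemma 4.2(b) gives $n-F\ge-C$, and $U\ge F$ by definition. Hence (4.2) and (4.4) show that $F$ and $U$ both equal $n(1+O(\varepsilon))$. Applying (4.1) with $\nu=N$ and $\nu'=\alpha^*$, we obtain $F^2\le SV(\alpha^*)(1+C/n)$. Therefore
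$$\frac{\Gamma(\alpha(n))}{\Gamma^*}=\frac{SV(\alpha^*)}{nU}\ge\frac{F^2}{nU(1+C/n)}\ge1-C\varepsilon.$$
Since $T\ge n$, this proves the bound. The statement about the leader is Lemma 4.2(a). □

### 4.2. Proof of Theorem 3.2

Let $I=\{i:\alpha_i^*>0\}$ and $J=\{j:s_j^*>0\}$. Call the slacks $u_i$, $i\in I$, and $w_j$, $j\in J$, *active*. The normalized state is $\omega=(N/|N|,s/|N|^2)$. Normalization leaves the slacks unchanged and divides $E$ by $|N|$. We need two more lemmas, also proved in Appendix A.

**Lemma 4.5.** *For $\vartheta$ near $\mu$, the optimal allocation $\alpha^*(\vartheta)$ is unique and smooth in $\vartheta$. If, in addition, $(\alpha,s)$ is near $\omega^*$, with $\alpha$ in the simplex and $s\ge0$, then its slacks satisfy*
$$\|\alpha-\alpha^*(\vartheta)\|\le C\Big(\sum_{i\in I}|u_i|+\sum_{j\in J}w_j+\sum_{i\notin I}\alpha_i+\sum_{j\notin J}s_j\Big).$$

**Lemma 4.6.** *There is a constant $\varepsilon_0\in(0,1/2]$ with the following property. Consider an $\varepsilon$-window $[t-\ell,t]$ that uses only active slacks, and suppose that $\varepsilon$, $\|\vartheta-\mu\|$, and $\|\omega[t]-\omega^*\|$ are at most $\varepsilon_0$. Then either $E[t]-E[t-\ell]\le-\varepsilon\ell$, or the window uses every active slack.*

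Fix $\varepsilon=\varepsilon_0$. Let $\eta>0$ be small; the constants in Steps 1–3 do not depend on it. Define
$$\tau=\min\{k:\rho_m\le\eta\sqrt m\text{ for all }m\ge k\},\qquad H=1+\max_{0\le m\le n}\big(\|Z(n)-Z(m)\|-\eta(n-m)\big).$$
The variable $\tau$ measures the initial noise. The variable $H$ measures the recent noise, in the manner of Lindley's formula for a queue. We will prove the pathwise bound
$$\|N(n)-n\alpha^*(\theta(n))\|\le C(\tau+H).\tag{4.5}$$
It is trivial if $n<\tau$. Assume that $n\ge\tau$, and let operations $t_1$ and $T$ be the $\tau$th and $n$th samples. Then $\eta^{-2}\le\tau\le t_1\le C\tau$.

*Step 1: localization.* Take $\vartheta=\mu$ for the moment. Consider any sequence of states, possibly from different runs, along which $\rho[t]^2/t\to0$. By Lemmas 4.1(c) and 4.2(a), the normalized states eventually lie in a compact set on which $A$ is invertible. By Lemma 4.2(b) and (4.4), every limit point has nonnegative slacks and zero gap. It therefore solves (2.5) and equals $\omega^*$. Hence $\sup_{t\ge t_1}\|\omega[t]-\omega^*\|\to0$ as $\eta\to0$, uniformly over runs.

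From now on, take $\vartheta=\theta(n)$. For $t\ge t_1$, we have $\|\theta[t]-\mu\|\le C\eta$, so this change alters $\omega[t]$ by only $O(\eta)$. Thus, for small $\eta$, every $t\ge t_1$ satisfies $t\ge2C_1\rho[t]^2$ and the closeness hypotheses of Lemmas 4.5 and 4.6.

By strict complementarity, the inactive slacks stay above a positive constant. A slack that is about to be used is negative in the case of a sample, and at most $C\eta$ in the case of a nomination, by Lemma 4.2(c). So only active slacks are used after $t_1$, and
$$N_i\le t_1\quad(i\notin I),\qquad s_j\le Ct_1^2\quad(j\notin J).\tag{4.6}$$

*Step 2: short windows near $T$.* Put $\chi(m)=\Sigma(m)(Y(m)-P\beta)$, so that $\theta(m)-\mu=X\chi(m)$. For $\tau\le m\le n$,
$$\chi(n)-\chi(m)=\Sigma(n)\big[Y(n)-Y(m)-A(N(n)-N(m))\chi(m)\big].$$
Here $\|\Sigma(n)\|\le C/n$ and $\|\chi(m)\|\le C\eta$. Consequently, for some constant $C_2$,
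$$\|\theta[t]-\vartheta\|\le C_2\frac{H+\eta(T-t)}{T},\qquad t_1\le t\le T.\tag{4.7}$$

For such $t$, set $\ell_0=\lceil1/\varepsilon+2C_2(H+\eta(T-t))\rceil$, and let $L$ be as in Lemma 4.3. Then
$$L\le C(H+\eta(T-t)).\tag{4.8}$$
The ratio $L/\ell_0$ is a fixed constant, so $C_2\eta L\le\ell_0/2$ for small $\eta$. If $t\ge2t_1$ and $L\le\varepsilon t$, then (4.7) gives $\|\theta[t']-\vartheta\|\le\ell_0/t$ on $[t-L,t]$. Lemma 4.3 then provides an $\varepsilon$-window of length at most $L$ ending at $t$.

*Step 3: bounding the gap.* Move backwards from $T$ through these windows. Stop at the first endpoint $t$ at which one of the following occurs:

1. $t<2t_1$;
2. $L>\varepsilon t$;
3. the window ending at $t$ uses every active slack.

Note that $t\ge t_1$. By Lemma 4.6, the gap decreased by at least $\varepsilon$ per operation over each window that was crossed. Hence $E[T]\le E[t]-\varepsilon(T-t)$.

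In the first two cases, (4.3) gives $E[t]\le C(t_1+L)$. The same bound holds in the third case: the active slacks are at most $\varepsilon L/t$, and the other terms of (4.2) are $O(t_1)$ by (4.6). Using (4.8), we find that
$$E[T]\le C(\tau+H)+(C\eta-\varepsilon)(T-t).$$
We now fix $\eta$ small enough for all the requirements above and for $C\eta\le\varepsilon$. Then $E[T]\le C(\tau+H)$.

By Lemma 4.2(b), each term of the two sums in (4.2) is at least $-C$. Each is therefore $O(\tau+H)$ in absolute value. The coefficients $N_i$, $i\in I$, and $Vs_j$, $j\in J$, are at least $cn$, so the active slacks are $O((\tau+H)/n)$. Together with (4.6) and Lemma 4.5, this proves (4.5).

*Step 4: tails.* A union bound gives $\mathbb P(\rho_m>1+x)\le2Mme^{-x^2/2}$. Summing over $m\ge k$, we obtain $\mathbb P(\tau>k)\le Ce^{-ck}$.

Given the past, an increment of $Z_i$ is either zero or standard normal. Hence $\mathbb Ee^{h(Z_i(n)-Z_i(n-k))}\le e^{h^2k/2}$ for all real $h$, and
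$$\mathbb P(\|Z(n)-Z(n-k)\|>x)\le2Me^{-x^2/(2Mk)}.\tag{4.9}$$
It follows that
$$\mathbb P(H>1+x)\le2M\sum_{k\ge1}e^{-(x+\eta k)^2/(2Mk)}\le2Me^{-\eta x/M}\sum_{k\ge1}e^{-\eta^2k/(2M)}.$$
With (4.5), this proves the first bound in (3.4).

*Step 5: linearization.* Write $Y=Y(n)$. If $n\ge\tau$, then $\|Y\|\le Cn$, and (2.2) gives $\|\theta(n)-\mu\|\le C(1+\|Y\|)/n$. By (4.5) and the smoothness of $\alpha^*(\cdot)$,
$$n\Sigma(n)=A(\alpha^*)^{-1}+O\big((\tau+H+\|Y\|)/n\big).$$
Substitute this into (2.2), expand $\alpha^*(\theta(n))$ to first order about $\mu$, and apply (4.5) again. The result is
$$\|R(n)\|\le C(\tau+H+\|Y\|^2/n).$$
This bound also holds for $n<\tau$, because $\|R(n)\|\le C(n+\|Y\|)\le C(n+\|Y\|^2/n)$. By (4.9) with $k=n$, the variable $\|Y\|^2/n$ has exponential tails uniformly in $n$. This proves the second bound in (3.4). □

### 4.3. Proof of Corollary 3.1

Part (a) follows from (3.4) and the Borel–Cantelli lemma. The process $Y(n)$ is a martingale with mean zero, and $\sup_n\mathbb E\|R(n)\|<\infty$, which gives (b).

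The increments of $Y$ are conditionally normal with bounded covariances. These covariances sum to $A(N(n))$, and $A(N(n))/n\to A(\alpha^*)$ almost surely by Theorem 3.1. The martingale central limit theorem and (3.3) give (c).

The first bound in (d) is trivial for $x>2$, and follows from (3.3), (3.4), and (4.9) for $x\le2$. The second follows from Theorem 3.1 and the tail bound for $\rho_n$. □

## 5. Conclusion

We have shown that mCEI solves the estimated optimality conditions up to a stochastically bounded number of samples. This holds for every nonsingular Gaussian prior, and the choice of such a prior affects the expected counts only by a bounded amount. A singular prior can change the optimal allocation itself, and Algorithm 3.1 adapts to this without tuning.

The analysis assumes known variances and a fixed prior, and its constants depend on the instance. We do not claim that the error probability of the adaptive algorithm has the static exponent $\Gamma^*$. For singular priors at instances that are not regular, we have proved only the rate in Theorem 3.1, and we do not know the best rate there.

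## Appendix A. Additional proofs

### A.1. Proof of Proposition 2.1

Let $X$ be the identity. Invertibility of $A(\alpha)$ forces every $\alpha_i>0$, so every $g_i=1$. For $j>1$, this says that $s_j=(\alpha_j\Delta_j/\lambda_j)^2>0$. Then $g_1=1$ is (1.1), and the equations $V_j=V$ are (1.2). Strict complementarity is automatic. For uniqueness, rescale so that $\alpha_1=1$. Each other $\alpha_j$ is a strictly increasing function of the common value in (1.2), and (1.1) determines that value.

For general $X$, we use the standard genericity argument; compare [19]. Rescale solutions $(\nu,s)$ so that $V=1$, and put $p_i=\nu_i/\lambda_i^2$ and $\pi_j=s_j/\Delta_j^2$. Then $\lambda_i^2g_i$ and $\Delta_j^2V_j$ are smooth functions of $(p,\pi)$ that do not involve $(\mu,\lambda)$. A solution with supports $I$ and $J$ satisfies
$$\Psi(p_I,\pi_J):=\big((\lambda_i^2g_i)_{i\in I},(\Delta_j^2V_j)_{j\in J}\big)=\big((\lambda_i^2)_{i\in I},(\Delta_j^2)_{j\in J}\big).$$

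If strict complementarity fails, one more equation of this kind holds. Then $|I|+|J|+1$ of the parameters lie in a smooth image of an open set of dimension $|I|+|J|$, which is a null set.

If there are two solutions, convexity gives an open segment of solutions with common supports. The right-hand side is then a critical value of $\Psi$, and these values form a null set by Sard's theorem. There are finitely many choices of supports and of the best alternative, so the claim follows. □

### A.2. Proof of Lemma 4.1

We use Stewart's theorem [20]: if a real matrix $W$ has full column rank, then $(W^\top DW)^{-1}W^\top D$ is bounded uniformly over positive diagonal matrices $D$. Taking the rows of $W$ to be $a_i^\top$ gives $\|A^{-1}a_i\|\le C/N_i$. Before a sample of $i$, we therefore have $1<g_i\le C\max_{j\ne b}K_j^2/N_i^2$. Since $N_i\ge1$, this proves (a).

Before a nomination of $j$, all scores are at most 1. Hence $|x_i^\top A^{-1}(x_b-x_j)|\le C/K_j$ for every $i$. Taking $i=b$ and $i=j$ proves (b).

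The left-hand side of (b) is at least $c/|N|$, so $K_j\le C|N|$ before each nomination of $j$. Counters never decrease, so at most $C|N|$ nominations have occurred in total. Finally, one operation raises a counter by at most 1. This proves (c). □

### A.3. Proof of Lemma 4.2

*Part (a).* We have $\|P\beta\|_\Sigma^2\le\beta^\top P\beta$ and $N_i\|a_i\|_\Sigma^2\le1$. In every state with at most $n$ samples, we also have $|Z_i|\le\rho_n\sqrt{N_i}$. Thus (2.2) gives
$$|\theta_i-\mu_i|\le C\rho_n\|x_i\|_\Sigma\le\frac{C\rho_n}{\sqrt{N_i}},\qquad|(\theta_i-\theta_j)-(\mu_i-\mu_j)|\le C\rho_n\|x_i-x_j\|_\Sigma.\tag{A.1}$$

Suppose that $n\ge C_0\rho_n^2$, where $C_0$ is large. The other constants in this argument do not depend on $C_0$. Write Lemma 4.1(a) as $\max_{j\ne b}K_j\ge2\gamma(N_i+1)$, with $0<\gamma\le1/2$. Put $h_l=\gamma^ln/M$ and $k=h_{M+1}$; we may assume that $k\ge2$.

We claim that some nomination before the $n$th sample leaves the nominated counter above $k$. Suppose not. Then, up to that sample, $K_j\le k+L_j$, where $L_j$ is the number of times so far that $j$ has been sampled as leader.

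Some alternative reaches a count of at least $h_0$. Just before the sample that achieves this, some $j_1$ has $K_{j_1}\ge2h_1$, and so $L_{j_1}\ge h_1$.

Now suppose that $L_{j_l}\ge h_l$ at some moment, where $l\le M$. Go back to the state just before the most recent sample of $j_l$ as leader. There $N_{j_l}\ge h_l$, counting the initial sample. Hence some $j_{l+1}\ne j_l$ has $K_{j_{l+1}}\ge2h_{l+1}$, and so $L_{j_{l+1}}\ge h_{l+1}$.

In this state both alternatives have at least $k$ samples. By (A.1), their estimation errors are below $\Delta_{\min}/2$ when $C_0$ is large. Since $j_l$ is the leader, $\mu_{j_{l+1}}<\mu_{j_l}$. We obtain $M+1$ strictly decreasing values, which is impossible. The claim follows.

Consider the state just before the nomination given by the claim. Lemma 4.1(b) gives $\sigma_{j'}^2\le C/n$, and then (A.1) gives $\theta_b-\theta_{j'}\ge\Delta_{\min}/2$. By (2.3) and (2.4), $v_{j'}\le Ce^{-cn}$. Any $j$ with $x_j\ne x_b$ has $\sigma_j\ge c/\sqrt n$, so
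$$cn^{-1/2}e^{-z_j^2}\le v_j\le v_{j'}\le Ce^{-cn}.$$
For large $C_0$, this implies that $z_j\ge c\sqrt n$. On the other hand, (A.1) gives $z_j\le C/\sigma_j+C\rho_n$. Thus $\sigma_j^2\le C/n$ for all $j$.

Posterior covariances decrease with time, so $\|x_i-x_j\|_{\Sigma(n)}^2\le C/n$ for all $i$ and $j$. The most sampled alternative has $\|x_i\|_{\Sigma(n)}^2\le C/n$, and hence so does every alternative. The $x_i$ span $\mathbb R^d$, so $\|\Sigma(n)\|\le C/n$. For large $C_0$, the eigenvalues of $A(N(n))=\Sigma(n)^{-1}-P$ are therefore at least $cn$. With (A.1) and Lemma 4.1(c), this proves (a) for $t\ge C_0'\rho[t]^2$, where $C_0'\ge M$ is a suitable constant.

*Part (b).* Let $t_0=\lceil C_0'\rho[t]^2\rceil$, so that (a) and (4.3) hold on $[t_0,t]$. If none of the operations $t_0+1,\dots,t$ were a nomination, then $K_j\le t_0$ for $j\ne1$ throughout. Lemma 4.1 would then give $t\le Ct_0$. For large $C_1$, there is therefore a last nomination $t'\in(t_0,t]$.

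All scores are at most 1 in state $t'-1$. We can thus choose $\kappa=C/t'$ so that $g_i[t']\le1+\kappa$, and so that $(1+a_i^\top A^{-1}a_i)^{-1}\ge1-\kappa$ from state $t'$ onwards. Enlarging $C_0'$, we may assume that $\kappa\le1/2$.

The next $p=t-t'$ operations are samples. By the Sherman–Morrison formula, each lowers $F$ by $g_i/(1+a_i^\top A^{-1}a_i)\ge1-\kappa$. Write $F'=F[t']$, and apply (4.1) with $\nu=N[t']$ and $\nu'=N[t]$:
$$F'^2\le\big(F'-p(1-\kappa)\big)\big(F'+p(1+\kappa)\big)=F'^2+2p\kappa F'-p^2(1-\kappa^2).$$
Hence $p\le2\kappa F'/(1-\kappa^2)\le C$. Now (4.3) gives $g_i[t]\le1+C/t$.

*Part (c).* By (a), for $j\in\mathcal J$, we have $\sigma_j^2=\Delta_j^2V_j(1+O(1/t))$ and $z_j^2\asymp t$. Thus
$$z_j^2=1/V_j+O(1+t\|\theta-\vartheta\|),\qquad v_j\asymp t^{-3/2}e^{-z_j^2/2},$$
where the second relation uses (2.4). The challenger therefore satisfies $z_{j'}^2\le\min_jz_j^2+C$. It follows that $1/V_{j'}-1/V\le C(1+t\|\theta-\vartheta\|)$. Multiplying by $V_{j'}\le C/t$ proves (c). □

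### A.4. Proof of Lemma 4.3

Let $\ell_0\le\ell\le L$. A slack used in $[t-\ell,t]$ is at most $C\ell_0/t$ just before its use, by the sampling rule or Lemma 4.2(c). By (4.3), it is at most $B\ell/t$ in state $t$, for a constant $B\ge1$.

Consider the $2M-1$ lengths $\ell=\lceil B/\varepsilon\rceil^k\ell_0$, $0\le k\le2M-2$. The corresponding intervals $(\varepsilon\ell/t,B\ell/t]$ are disjoint. There are at most $2M-1$ slacks, and some $w_j$ is zero. Hence one of these intervals contains no slack of state $t$. For that length, every used slack is at most $\varepsilon\ell/t$. □

### A.5. Proof of Lemma 4.4

All quantities are evaluated in state $t$, and $\delta$ denotes the increment over the window. Put
$$p=\sum_i\delta N_i,\qquad q=V\,\delta S,\qquad r=-S\,\delta V.$$
These numbers are nonnegative and $O(\ell)$. Also put
$$D=A(\delta N),\qquad \xi_j=A^{-1}y_j,\qquad m_j=\xi_j^\top D\xi_j,\qquad Q=\sum_js_j\|D\xi_j\|_{A^{-1}}^2.$$
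We have $(A-D)^{-1}=A^{-1}+A^{-1}DA^{-1}+O(\ell^2/t^3)$ and $\delta s_j=O(t\ell)$. Since $\ell\le\varepsilon t$, it follows that
$$\delta V_j=-m_j+O(\varepsilon\ell/t^2),\tag{A.2}$$
$$\delta g_i=\sum_j\delta s_j(a_i^\top\xi_j)^2-2\sum_js_j(a_i^\top\xi_j)(a_i^\top A^{-1}D\xi_j)+O(\varepsilon\ell/t).\tag{A.3}$$

If $i$ is sampled in the window, then the window property, Lemma 4.2(b), and $\varepsilon\ell\ge1$ give
$$g_i=1+O(\varepsilon),\qquad\delta g_i\ge-C\varepsilon\ell/t.\tag{A.4}$$
In particular, $\tilde p:=\sum_js_jm_j=\sum_i\delta N_ig_i=p(1+O(\varepsilon))$.

If $j$ is nominated, then $V-V_j\le V\varepsilon\ell/t$. Hence $\sum_j\delta s_jV_j=q+O(\varepsilon\ell)$, and (A.2) gives $\delta F=q-p+O(\varepsilon\ell)$. Also, $\delta U=q-r-\delta S\,\delta V=q-r+O(\varepsilon\ell)$. By (4.2),
$$\delta E=4p-q-2r+O(\varepsilon\ell).\tag{A.5}$$

We next bound $qr$ from below. Multiply (A.3) by $\delta N_i$, sum over $i$, and use (A.4). This gives
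$$\sum_j\delta s_jm_j\ge2Q-Cp\varepsilon\ell/t.$$
For a nominated $j$, the inequality $V_j\le V$ in state $t-\ell$ gives
$$-\delta V\ge-\delta V_j-(V-V_j)\ge m_j-C\varepsilon\ell/t^2.$$
Multiply this by $U\delta s_j$ and sum over $j$. Since $F\le U\le Ct$ and $\delta S\le Ctq$, we obtain
$$qr\ge2FQ-C(p+q)\varepsilon\ell.$$

Expanding the square shows that $FQ=\tilde p^2+\Xi$, where
$$\Xi=F\sum_js_j\big\|D\xi_j-(\tilde p/F)y_j\big\|_{A^{-1}}^2\ge0.$$
Since $(q+2r)^2=(q-2r)^2+8qr$, we conclude that
$$(q+2r)^2\ge16p^2+(q-2r)^2+16\Xi-C(p+q)\varepsilon\ell.\tag{A.6}$$

If $q+2r\ge4p$, the lemma follows from (A.5). Otherwise $q<4p$, and (A.6) gives $16p^2-(q+2r)^2\le Cp\varepsilon\ell$. Dividing by $4p+q+2r$, we get $4p-q-2r\le C\varepsilon\ell$, and (A.5) again applies. □

### A.6. Proof of Lemma 4.5

For $\vartheta=\mu$, write $A_*=A(\alpha^*)$ and $\xi_j^*=A_*^{-1}y_j$. Regularity has two linear consequences.

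(L1) If $\nu$ is supported on $I$ and $A(\nu)\xi_j^*=0$ for all $j\in J$, then $\nu=0$.

(L2) If $\pi$ is supported on $J$ and $g_i(\alpha^*,\pi)=0$ for all $i\in I$, then $\pi=0$.

In (L1), we have $\sum_i\nu_i=\sum_i\nu_ig_i(\omega^*)=\sum_js_j^*\xi_j^{*\top}A(\nu)\xi_j^*=0$. Replacing $\alpha^*$ by $\alpha^*+h\nu$ leaves $\xi_j^*$ and $V_j$ unchanged for $j\in J$, and hence leaves every $g_i$ unchanged. The strict inequalities persist for small $h$, so $(\alpha^*+h\nu,s^*)$ solves (2.5). Uniqueness forces $\nu=0$. The same argument with $(\alpha^*,s^*+h\pi)$ proves (L2).

Now consider the smooth map
$$\Psi_\vartheta(\alpha,s,v)=\Big((g_i-1)_{i\in I},\ (\alpha_i)_{i\notin I},\ (V_j-v)_{j\in J},\ (s_j)_{j\notin J},\ \sum_i\alpha_i-1\Big)$$
between spaces of equal dimension. For $\vartheta=\mu$, it vanishes at $(\omega^*,V(\alpha^*))$. Let $(\nu,\pi,\gamma)$ lie in the kernel of its derivative there, and put $D=A(\nu)$.

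The vectors $\nu$ and $\pi$ are supported on $I$ and $J$. Moreover, $\sum_i\nu_i=0$, and $\xi_j^{*\top}D\xi_j^*=-\gamma$ for $j\in J$. Summing these last equations with weights $s_j^*$ gives $\sum_i\nu_i=-\gamma\sum_js_j^*$, so $\gamma=0$. The first block of the derivative gives
$$g_i(\alpha^*,\pi)=2\sum_js_j^*(a_i^\top\xi_j^*)(a_i^\top A_*^{-1}D\xi_j^*),\qquad i\in I.$$
Multiplying by $\nu_i$ and summing yields $0=2\sum_js_j^*\|D\xi_j^*\|^2_{A_*^{-1}}$. Hence $\nu=0$ by (L1), and then $\pi=0$ by (L2). The derivative is invertible.

By the implicit function theorem, $\Psi_\vartheta$ has a locally unique zero that is smooth in $\vartheta$, and the distance to this zero is locally at most $C\|\Psi_\vartheta\|$. By strict complementarity and continuity, the zeros of $\Psi_\vartheta$ near $(\omega^*,V(\alpha^*))$ correspond exactly to the solutions of (2.5) near $\omega^*$. The solution set of (2.5) is convex after rescaling, so this isolated solution is the only one. Taking $v=V(\alpha)$ gives the stated inequality. □

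### A.7. Proof of Lemma 4.6

We keep the notation of Appendices A.5 and A.6, and write $n=|N[t]|$. Here $o(1)$ denotes a quantity that tends to 0 with $\varepsilon_0$, uniformly over the windows considered.

Suppose that $\delta E>-\varepsilon\ell$. By Lemma 4.4 and (A.5), $q+2r=4p+O(\varepsilon\ell)$. Then (A.6) gives
$$q=2p+O(\sqrt\varepsilon\,\ell),\qquad\Xi\le C\varepsilon\ell^2.\tag{A.7}$$
Only alternatives in $J$ are nominated. They have $K_j\ge ct$, so $\delta s_j\ge ct\,\delta K_j$. Since $\ell=p+\sum_{j\in J}\delta K_j$, we get $p+q\ge c\ell$. For small $\varepsilon_0$, (A.7) then gives $p\ge c\ell$.

We have $F=n(1+o(1))$, and $s_j\asymp t^2$ for $j\in J$. The bound on $\Xi$ therefore implies that
$$\|D\xi_j-(\tilde p/F)y_j\|\le C\sqrt\varepsilon\,\ell/t,\qquad j\in J.$$
Multiply by $n/p$, and use $n\xi_j=\xi_j^*+o(1)$ and $y_j=A_*\xi_j^*+o(1)$. This gives $A(\delta N/p-\alpha^*)\xi_j^*=o(1)$ for $j\in J$. The vector $\delta N/p-\alpha^*$ is supported on $I$, so (L1) yields
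$$\delta N/p=\alpha^*+o(1).$$
Thus every $i\in I$ is sampled, and $nA^{-1}D/p$ is within $o(1)$ of the identity.

Put $\pi=\delta s/(2pn)$, which is bounded and supported on $J$. Multiplying (A.3) by $n/(2p)$ and using (A.4), we obtain
$$g_i(\alpha^*,\pi)\ge1-o(1),\qquad i\in I,$$
where the left-hand side is evaluated with $\vartheta=\mu$. On the other hand, by (A.7),
$$\sum_{i\in I}\alpha_i^*g_i(\alpha^*,\pi)=V(\alpha^*)\sum_j\pi_j=\frac q{2p}+o(1)=1+o(1).$$
Hence $g_i(\alpha^*,\pi-s^*)=o(1)$ for every $i\in I$. By (L2), $\pi=s^*+o(1)$. For small $\varepsilon_0$, every $j\in J$ is therefore nominated, and the window uses every active slack. □
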